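\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm,geometry,enumerate}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bt}{\mathbin{\bar\otimes}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\NC}{NC}
\DeclareMathOperator{\Kr}{Kr}
\DeclareMathOperator{\vol}{vol}
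\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}

\title{The Regularity Threshold for Free Compressions of Several Variables and the Markov--Krein Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\mu$ be the joint law of $d$ bounded self-adjoint variables in a tracial $W^*$-probability space. Its free compression $\mu_t$ describes principal submatrices of relative size $t$ in unitarily invariant random matrix models, and is a dilation of $\mu^{\boxplus 1/t}$. We prove that there is a threshold $t_c\in[0,1]$ such that $\mu_t$ has bounded conjugate variables for $t<t_c$, while for $t>t_c$ its free Fisher information is infinite and its microstates free entropy is $-\infty$. In particular, if $\mu$ has finite microstates free entropy, then $\mu^{\boxplus k}$ has finite free Fisher information for every real $k>1$. If no nontrivial complex affine combination of the variables has a kernel, then $t_c\ge1/(\lfloor d/2\rfloor+1)$, and this bound is optimal for every $d$. The proofs use an exact formula for the free Fisher information of an arbitrary tuple, in terms of a matrix-valued density obtained by deleting one row and one column of its GNS representation.
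\end{abstract}

\section{Introduction}

The Cauchy transform $G$ of a compactly supported probability measure $\mu$ on $\R$ has two representations
\begin{equation}\label{eq:MK}
\frac1{G(z)}=\exp\left[\int_\R\log(z-s)\,d\tau(s)\right]=z-\int_\R s\,d\mu(s)-\int_\R\frac{d\sigma(s)}{z-s}.
\end{equation}
The first is the Markov--Krein correspondence \cite{Ker}, in which $\tau$ is the Rayleigh measure (in general a distribution). In the second, $\sigma$ is a finite positive measure. If $\mu$ is the spectral measure of a matrix at a basis vector, then $\sigma$ is a spectral measure of the principal submatrix obtained by deleting that vector, and $\tau$ is the difference of the two spectra. Fujie and Hasebe \cite{FH} showed that the same $\tau$ describes the deletion of a row and a column in a large unitarily invariant random matrix with limiting eigenvalue distribution $\mu$. Versions for several matrices, at the level of moments and cumulants, are developed in \cite{ACG,FH2,Zaz}.

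In this paper we ask how many rows and columns must be deleted before the joint law of several matrices becomes regular. Let $x=(x_1,\dots,x_d)$ be self-adjoint elements of a von Neumann algebra with a faithful normal tracial state $\varphi$. Their law is the functional $\mu(P)=\varphi(P(x))$ on $\cP=\C\langle X_1,\dots,X_d\rangle$. For a projection $p$ free from $x$ with $\varphi(p)=t\in(0,1]$, let $\mu_t$ be the law of
\[
x^t=(px_1p,\dots,px_dp)
\]
in the corner with unit $p$ and trace $\varphi_t=t^{-1}\varphi$. If a bounded, unitarily invariant tuple of $N\times N$ random matrices converges in law to $\mu$, its principal submatrices of size $\lfloor tN\rfloor$ converge to $\mu_t$. Also, $t^{-1}x^t$ has the law $\mu^{\boxplus1/t}$ \cite[Lecture 14]{NS}. Thus $\mu_{1/n}$ is the law of the average of $n$ free copies of $x$.

For $d=1$ the regularity of $\mu_t$ is well understood through complex analysis. Bercovici and Voiculescu \cite{BV} treated small $t$. Belinschi and Bercovici \cite{BB} proved that, for $t<1$, the measure $\mu_t$ is absolutely continuous unless $\mu$ has an atom of mass greater than $1-t$. For $d\ge2$, regularity is measured by Voiculescu's free Fisher information $\Phi^*$ and microstates free entropy $\chi$ \cite{V2,V5}. Shlyakhtenko and Tao \cite{ST} proved $t\Phi^*(\mu_t)\le\Phi^*(\mu)$, and Jekel proved the corresponding monotonicity of $\chi$ in an appendix to their paper. These inequalities preserve regularity, but say nothing when $\mu$ is singular, for instance when the $x_j$ commute.

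Our main result locates the onset of regularity for every law. The largest atom is replaced by
\begin{equation}\label{eq:alpha}
\alpha(\mu)=\sup_{\lambda\in\C^{d+1}\setminus\{0\}}\varphi(\ker x(\lambda)),\qquad x(\lambda)=\lambda_01+\lambda_1x_1+\dots+\lambda_dx_d,
\end{equation}
where $\ker y$ denotes the kernel projection of $y$.

\begin{Thm}\label{main}
For every law $\mu$ as above there is $t_c\in[0,1]$ with the following properties.
\begin{enumerate}[\rm(i)]
\item If $0<t<t_c$, then $\mu_t$ has bounded conjugate variables and a dual system. In particular, $\Phi^*(\mu_t)<\infty$.
\item If $t_c<t\le1$, then $\Phi^*(\mu_t)=\infty$ and $\chi(\mu_t)=-\infty$.
\item One has
\begin{equation}\label{eq:threshold}
t_c\ge\frac{1-\alpha(\mu)}{\lfloor d/2\rfloor+1}.
\end{equation}
Equality holds for $x=(a,a^2,\dots,a^d)$ with $a\ge0$, provided that $a$ has no atoms, or that $d$ is odd and the only atom of $a$ is at $0$.
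\end{enumerate}
\end{Thm}

\begin{Rem}
\begin{enumerate}[\rm(i)]
\item If $\chi(\mu)>-\infty$, then $t_c=1$, so $\Phi^*(\mu^{\boxplus k})<\infty$ for every real $k>1$. In particular, the sum of two free copies of a tuple with finite free entropy has finite free Fisher information. The classical analogue is false, as gamma distributions with a small shape parameter show.
\item If $\alpha(\mu)=0$, then the sum of $\lfloor d/2\rfloor+2$ or more free copies of $x$ has finite free Fisher information, whatever relations the $x_j$ satisfy. For $d\ge2$ it therefore generates a II$_1$ factor without property $\Gamma$ \cite{Dab}. For commuting variables, $\alpha(\mu)=0$ means that the joint distribution charges no affine hyperplane.
\item The function in \eqref{eq:alpha} is upper semicontinuous on the unit sphere. Hence $\alpha(\mu)<1$ exactly when $1,x_1,\dots,x_d$ are linearly independent.
\item We do not assume that $\mu$ has matrix approximations. We make no claim at $t=t_c$, and we do not claim that $\chi(\mu_t)$ is finite for $t<t_c$.
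\end{enumerate}
\end{Rem}

The proof starts from the analogue of $\sigma$ in several variables. Let $\cA=W^*(x)$, let $\Omega\in L^2(\cA)$ be the trace vector, and let $e$ be the projection onto $\C\Omega$. Deleting $\Omega$ leaves the submatrices and columns
\[
\tilde x_j=(1-e)x_j|_{\Omega^\perp},\qquad \zeta_j=(1-e)x_j\Omega .
\]
The positive functional $Q\mapsto\sum_{i,j}\langle\zeta_i,Q_{ij}(\tilde x)\zeta_j\rangle$ on $M_d(\cP)$ has a part which is normal on $M_d(\cA)$. We call the density $\Sigma\in L^1(M_d(\cA))_+$ of that part the \emph{Markov--Krein density} of $\mu$; see Definition \ref{def:density}.

\begin{Thm}\label{main2}
For every law $\mu$ as above,
\begin{equation}\label{eq:fisher}
\Phi^*(\mu)=\varphi(\Tr\Sigma^{-1}):=\lim_{\epsilon\downarrow0}\varphi\bigl(\Tr(\Sigma+\epsilon)^{-1}\bigr)\in(0,\infty].
\end{equation}
If $\Sigma\ge c>0$, then $\mu$ has a dual system, and its conjugate variables have operator norm at most $2c^{-1/2}$.
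\end{Thm}

For $d=1$ and $d\mu=\rho(s)\,ds$, formula \eqref{eq:MK} gives $\Sigma=|G(s+i0)|^{-2}$, so that $\frac12\log\Sigma$ is the logarithmic potential of the Rayleigh measure. Then \eqref{eq:fisher} reads $\Phi^*(\mu)=\int|G|^2\rho$, which is Voiculescu's $\frac{4\pi^2}3\int\rho^3$. The lack of a density, and of formulas of this kind, for $d\ge2$ is discussed in \cite[Section 1.1]{GS}. Theorem \ref{main2} also shows that, when $\Phi^*(\mu)$ is finite and $t<1$, equality in $t\Phi^*(\mu_t)\le\Phi^*(\mu)$ forces $\mu$ to be semicircular (Corollary \ref{cor:equality}). This was left open for $d\ge2$ in \cite[Section 2]{ST}.

The threshold $t_c$ is the point at which the density of $\mu_t$ acquires a kernel. Any further compression makes an injective density bounded below, while a kernel imposes linear constraints on the off-diagonal blocks of microstates. The bound \eqref{eq:threshold} comes from rotating $x$ relative to $p$. The Jacobian of this rotation acts on two tensor factors, and the two factors account for the $2$ in $d/2$.

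Several tools are adapted from earlier work. The operators $(\id\otimes\mu)\partial_j$ and their commutators appear in \cite{V5,Dab}, and their algebra was studied formally by Halpern and Schwartz \cite{HS}. The projections onto reduced words are used as in Avitzour \cite{Avi} and Linnell \cite{Lin}. Lemmas \ref{lem:atoms} and \ref{lem:copies} are close to the results on kernels in \cite{BBL,ACSY}. The integration by parts in Section \ref{sec:threshold} is Malliavin's method, applied to the liberation derivation of \cite{V6}. The appendix uses Atkinson's operator determinants \cite{Atk} and a Fock space estimate in the manner of Quillen \cite{Qui}.

Section \ref{sec2} fixes notation and recalls the facts we need. Section \ref{sec3} proves Theorem \ref{main2} and then Theorem \ref{main}. Appendix \ref{App} contains the result on operator determinants.

\section{Preliminaries}\label{sec2}

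All finite von Neumann algebras below carry a fixed faithful normal tracial state, always written $\varphi$, and $\Tr$ is the unnormalized matrix trace. We write $\cU(\cA)$ for the algebra of operators affiliated with $\cA$. An element of $\cU(\cA)$ is injective if and only if its adjoint is, and if and only if it is invertible in $\cU(\cA)$. For projections $f_1,\dots,f_k\le f$ one has $\varphi(f-\bigwedge_af_a)\le\sum_a\varphi(f-f_a)$. Inner products are linear in the second variable.

\subsection{Free Fisher information and free entropy}

Let $\partial_j\colon\cP\to\cP\otimes\cP$ be the derivation with $\partial_jX_i=\delta_{ij}1\otimes1$. The conjugate variables of $\mu$ are the vectors $\xi_j\in L^2(\cA)$, if they exist, such that
\[
\varphi(P(x)\xi_j)=(\mu\otimes\mu)(\partial_jP),\qquad P\in\cP.
\]
One sets $\Phi^*(\mu)=\sum_j\|\xi_j\|_2^2$, and $\Phi^*(\mu)=\infty$ if they do not exist. Their existence excludes algebraic relations \cite{MSW}, so this agrees with the definition in \cite{V5}. A dual system is a family of bounded skew-adjoint operators $D_j$ on $L^2(\cA)$ with $[D_j,x_i]=\delta_{ij}e$.

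Let $\Gamma_R(N,m)$ be the set of $d$-tuples of Hermitian $N\times N$ matrices of norm at most $R$ whose normalized moments of degree at most $m$ are within $1/m$ of those of $\mu$. With volume taken for the Hilbert--Schmidt norm,
\[
\chi(\mu)=\sup_R\chi_R(\mu),\qquad \chi_R(\mu)=\inf_m\limsup_{N\to\infty}\Bigl(\frac1{N^2}\log\vol\Gamma_R(N,m)+\frac d2\log N\Bigr).
\]
We use asymptotic freeness in the following form \cite{V98}. Suppose that $X^{(N)}$ are uniformly bounded, unitarily invariant random tuples whose moments converge to those of $\mu$ in probability. If $p_N$ are deterministic projections of rank $\lfloor tN\rfloor$, then the moments of $(X^{(N)},p_N)$ converge in probability to those of $(x,p)$.

\subsection{Free cumulants and free compression}

Let $\kappa_\pi$ be the free cumulant associated with $\pi\in\NC(n)$. The Kreweras complement $\Kr(\pi)$ has $n+1-|\pi|$ blocks. If $\{a_i\}$ and $\{b_i\}$ are free, then
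\begin{equation}\label{eq:kreweras}
\varphi(a_1b_1\cdots a_nb_n)=\sum_{\pi\in\NC(n)}\kappa_\pi[a_1,\dots,a_n]\,\varphi_{\Kr(\pi)}[b_1,\dots,b_n].
\end{equation}
Compressing a family by a free projection of trace $t$ multiplies its cumulants of order $n$ by $t^{n-1}$. Both facts are in \cite[Lecture 14]{NS}. In particular,
\begin{equation}\label{eq:semigroup}
(\mu_s)_{t/s}=\mu_t,\qquad 0<t\le s\le1.
\end{equation}

Call $\pi\in\NC(n)$ irreducible if $1$ and $n$ lie in the same block. Equivalently, the last point is a singleton of $\Kr(\pi)$. The Boolean cumulants of $\mu$ satisfy
\begin{equation}\label{eq:boolean}
\beta(X_{i_1}\cdots X_{i_n}):=\langle\Omega,x_{i_1}(1-e)x_{i_2}\cdots(1-e)x_{i_n}\Omega\rangle=\sum_{\pi\text{ irreducible}}\kappa_\pi[x_{i_1},\dots,x_{i_n}];
\end{equation}
see \cite{BN}. Indeed, for either expression, summing products over interval partitions gives the moments. We extend $\beta$ linearly.

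\subsection{Reduced words}\label{sec:words}

Let $\cA$ be any finite von Neumann algebra, let $p$ be a projection free from $\cA$ with trace $t\in(0,1)$, and put $\cM=W^*(\cA,p)$. A reduced word is a nonempty alternating product of centered elements of $\cA$ and copies of $p-t$. The space $L^2(\cM)$ is the orthogonal sum of $\C1$ and the spaces spanned by reduced words of a given length and a given type of first letter. Each of these is the Hilbert tensor product of its letter spaces.

Let $\cF$ be the closed span of $1$ and the reduced words beginning with $p-t$, and let $\Pi$ be the projection onto $\cF$. Multiplication identifies $L^2(\cA)\otimes\cF$ with $L^2(\cM)$, and
\begin{equation}\label{eq:Pi}
\Pi y\Pi=\varphi(y)\Pi\quad(y\in\cA),\qquad p\Pi p\ge(1-t)p.
\end{equation}
The inequality holds because $(1-\Pi)p(1-\Pi)=t(1-\Pi)$, so that $\|(1-\Pi)p\|^2\le t$.

Reading words from the right gives two similar identities. If $u,u'$ are in the span of $1$ and the reduced words ending with $p-t$, and $w$ is in the span of the reduced words ending in $\cA$, then
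\begin{equation}\label{eq:mirror}
\varphi(u^*u'y)=\varphi(u^*u')\varphi(y)\quad(y\in L^1(\cA)),\qquad \|w(1-p)\|_2^2=(1-t)\|w\|_2^2.
\end{equation}

\section{Proof of the main results}\label{sec3}

\subsection{Proof of Theorem \ref{main2}}

Let $\cN$ be the von Neumann algebra generated by the operators $x_j\oplus\tilde x_j$ on $L^2(\cA)\oplus\Omega^\perp$. Restriction to the first summand is a normal homomorphism of $\cN$ onto $\cA$. It is therefore an isomorphism on $\cN z$ and zero on $\cN(1-z)$, for a central projection $z=1\oplus z_0$. Write its inverse as $y\mapsto y\oplus\theta(y)$. Then $\theta$ is a normal representation of $\cA$ with $\theta(P(x))=z_0P(\tilde x)$ for $P\in\cP$.

\begin{Def}\label{def:density}
The Markov--Krein density of $\mu$ is the element $\Sigma\in L^1(M_d(\cA))_+$ determined by
\[
\varphi(\Tr Q\Sigma)=\sum_{i,j}\langle\zeta_i,\theta(Q_{ij})\zeta_j\rangle,\qquad Q\in M_d(\cA).
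\]
\end{Def}

For a row $q=(q_1,\dots,q_d)\in\cP^d$ put
\begin{equation}\label{eq:form}
\cE(q)=\Bigl\|\sum_jq_j(\tilde x)\zeta_j\Bigr\|^2=\sum_{i,j}\beta(X_iq_i^*q_jX_j).
\end{equation}

\begin{Lem}\label{lem:density}
\begin{enumerate}[\rm(a)]
\item $\cE(q)\ge\varphi(q(x)\Sigma q(x)^*)$ for every $q\in\cP^d$.
\item For every row $q\in\cA^d$ there are $q^{(l)}\in\cP^d$ such that $q^{(l)}(x)\to q$ in $L^2$ and $\cE(q^{(l)})\to\varphi(q\Sigma q^*)$.
\end{enumerate}
\end{Lem}

\begin{proof}
By definition, $\varphi(q\Sigma q^*)=\|\sum_j\theta(q_j)\zeta_j\|^2$ for $q\in\cA^d$. This gives (a), since $z_0$ is a projection. For (b), the bicommutant theorem provides polynomials with $q_j^{(l)}(x\oplus\tilde x)(\Omega\oplus\zeta_j)\to q_j\Omega\oplus\theta(q_j)\zeta_j$.
\end{proof}

Define $B_j=(\id\otimes\mu)\partial_j\colon\cP\to\cP$ and $BP=(B_1P,\dots,B_dP)$. Thus
\begin{equation}\label{eq:shift}
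B_j1=0,\qquad B_j(X_iP)=X_iB_jP+\delta_{ij}\mu(P).
\end{equation}
Write $\Var(P)=\mu(P^*P)-|\mu(P)|^2$.

\begin{Lem}\label{lem:variance}
The map $B\colon\cP\to\cP^d$ is onto, and $\cE(BP)=\Var(P)$.
\end{Lem}

\begin{proof}
For a monomial $w$, the polynomial $B_j(wX_i)$ equals $\delta_{ij}w$ plus terms of lower degree than $w$. Surjectivity follows by induction on the degree. Next,
\[
(1-e)x_iP(x)\Omega=\tilde x_i(1-e)P(x)\Omega+\mu(P)\zeta_i .
\]
Comparing with \eqref{eq:shift}, we obtain by induction $(1-e)P(x)\Omega=\sum_j(B_jP)(\tilde x)\zeta_j$. Now take norms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
The vector $\xi_i$ exists exactly when $P\mapsto\mu(B_iP)$ is bounded for the seminorm $\|P(x)\|_2$. Put $\|\xi_i\|_2=\infty$ otherwise. In both cases,
\begin{align*}
\|\xi_i\|_2^2&=\sup_{P\in\cP}\{2\re\mu(B_iP)-\mu(P^*P)\}=\sup_{P\in\cP}\{2\re\mu(B_iP)-\Var(P)\}\\
&=\sup_{q\in\cP^d}\{2\re\mu(q_i)-\cE(q)\}=\sup_{q\in\cA^d}\{2\re\varphi(q_i)-\varphi(q\Sigma q^*)\}.
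\end{align*}
The last three equalities use $B_i1=0$, Lemma \ref{lem:variance} and Lemma \ref{lem:density}, in this order. Replace $\Sigma$ by $\Sigma+\epsilon$ in the last supremum. Completing the square shows that it is then attained at the $i$-th row of $(\Sigma+\epsilon)^{-1}$, with value $\varphi([(\Sigma+\epsilon)^{-1}]_{ii})$. Taking the supremum over $\epsilon>0$ and summing over $i$ gives \eqref{eq:fisher}.

Suppose that $\Sigma\ge c$. The two lemmas give $c\|(B_jP)(x)\|_2^2\le\|P(x)\|_2^2$. So $B_j$ defines an operator on $L^2(\cA)$ of norm at most $c^{-1/2}$. By \eqref{eq:shift}, $[B_j,x_i]=\delta_{ij}e$, and hence $[B_j^*,x_i]=-\delta_{ij}e$. The operators $(B_j-B_j^*)/2$ form a dual system. The operator $B_j+B_j^*$ commutes with $\cA$, so it is right multiplication by some $\xi_j\in\cA$ with $\|\xi_j\|\le2c^{-1/2}$. Since $B_j\Omega=0$, we have $\varphi(P(x)\xi_j)=\mu(B_jP)$, as required.
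\end{proof}

\subsection{Kernels and a free projection}

This subsection uses the setting of Section \ref{sec:words}. The first lemma turns injectivity into a lower bound. We need it for one tensor factor and for two.

\begin{Lem}\label{lem:gap}
For $a=1,\dots,r$, let $p_a$ be a projection of trace $t\in(0,1)$, free from $\cA_a$. Put $\cA=\cA_1\bt\cdots\bt\cA_r$ and $\hat p=1_n\otimes p_1\otimes\dots\otimes p_r$. Let $\E=\id\otimes\varphi\colon M_n(\cA)\to M_n(\C)$. For every projection $K\in M_n(\cA)$ and every vector $h$ in the range of $\hat p$,
\begin{equation}\label{eq:gap}
\|(1-K)h\|\ge\bigl((1-t)^{r/2}-\|\E K\|^{1/2}\bigr)\|h\|.
\end{equation}
Consequently, if $S\ge0$ is affiliated with $M_n(\cA)$ and injective, then $\hat pS\hat p\ge c\hat p$ as quadratic forms, for some $c>0$.
\end{Lem}

\begin{proof}
Let $\hat\Pi=1_n\otimes\Pi_1\otimes\dots\otimes\Pi_r$. By \eqref{eq:Pi}, $\hat p\hat\Pi\hat p\ge(1-t)^r\hat p$ and $\hat\Pi K\hat\Pi=(\E K)\hat\Pi$. Hence $\|\hat\Pi K\|^2=\|\E K\|$, and
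\[
(1-t)^{r/2}\|h\|\le\|\hat\Pi h\|\le\|\E K\|^{1/2}\|h\|+\|(1-K)h\|.
\]
For the last claim take $K=1_{[0,\epsilon)}(S)$. Then $S\ge\epsilon(1-K)$, and $\E K\to0$ as $\epsilon\downarrow0$.
\end{proof}

\begin{Lem}\label{lem:atoms}
If $y\in\cA$ and $\varphi(\ker y)<1-t$, then $pyp$ is injective as an element of $p\cM p$.
\end{Lem}

\begin{proof}
In this proof $\Omega$ and $e$ refer to $L^2(\cM)$. Let $\Lambda$ be the projection onto the closed span of $1$ and the reduced words ending with $p-t$. Then $\Lambda$ commutes with $p$, and $\Lambda-e$ commutes with $\cA$. Therefore $[\Lambda,pyp]=p[e,y]p$.

Let $Z,Z'\le p$ be the kernel projections of $pyp$ and of its adjoint in $p\cM p$. They have the same trace. Suppose that they are nonzero. Multiplying the commutator by $Z'$ on the left and by $Z$ on the right gives $Z'eyZ=Z'yeZ$, that is,
\[
\langle Zy^*\Omega,\,\cdot\,\rangle Z'\Omega=\langle Z\Omega,\,\cdot\,\rangle Z'y\Omega .
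\]
Thus $Zy^*\Omega$ is a multiple of $Z\Omega$, so $yZ=\gamma Z$ for some $\gamma\in\C$. Since $pypZ=0$, we have $\gamma=0$. Hence $Z\le p\wedge\ker y$, which is zero by \eqref{eq:gap}. This is a contradiction.
\end{proof}

The third lemma compares a free projection of trace less than $1/k$ with $k$ tensor independent copies.

\begin{Lem}\label{lem:copies}
Let $\cB$ be a finite von Neumann algebra, and let $K\in\cA\bt\cB$ be a projection with $K\wedge(p\otimes1)\ne0$. Let $k$ be a positive integer with $kt<1$. Write $K^{(a)}\in\cA^{\bt k}\bt\cB$ for the copy of $K$ acting on the $a$-th factor $\cA$ and on $\cB$. Then $K^{(1)}\wedge\dots\wedge K^{(k)}\ne0$.
\end{Lem}

\begin{proof}
Put $Z=K\wedge(p\otimes1)$. Let $f$ be the smallest projection of $\cB$ with $Z\le1\otimes f$, and put $K_f=K\wedge(1\otimes f)$. Regard $Z$ as a vector of $L^2(\cM)\otimes L^2(\cB)$, and consider the left modules
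\[
V=\overline{(1\otimes\cB)Z}\ \subset\ W=\overline{(\cA\bt\cB)Z}.
\]
The von Neumann dimension of a cyclic module is the trace of the support of its generator. Since $K_fZ=Z$, this gives
\[
\dim_\cB V=\varphi(f),\qquad\dim_{\cA\bt\cB}W\le\varphi(K_f).
\]

The commutant of the left action of $\cB$ has the trace $\Tr_\cB(T)=\sum_i\langle\eta_i\otimes1,T(\eta_i\otimes1)\rangle$, where $(\eta_i)$ is an orthonormal basis of $L^2(\cM)$. Let $P_V,P_W$ be the projections onto $V,W$. Then $\dim_\cB V=\Tr_\cB(P_V)$. The identification $L^2(\cM)=L^2(\cA)\otimes\cF$ shows that $\dim_{\cA\bt\cB}W$ is given by the same sum for $P_W$, taken over a basis of $\cF$ only. So it equals $\Tr_\cB(\Pi P_W\Pi)$. As $V$ lies in the range of $p\otimes1$, \eqref{eq:Pi} yields
\[
\varphi(K_f)\ge\Tr_\cB(\Pi P_W\Pi)\ge\Tr_\cB(\Pi P_V\Pi)=\Tr_\cB(P_V\Pi P_V)\ge(1-t)\varphi(f).
\]
All $k$ copies of $K_f$ lie under $1\otimes f$. Their intersection therefore has trace at least $(1-kt)\varphi(f)>0$.
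\end{proof}

\subsection{Proof of Theorem \ref{main} (i) and (ii)}

We return to $\cA=W^*(x)$. Write $\Sigma_t,\cE_t,\beta_t$ for the objects attached to $\mu_t$, and $E_t$ for the conditional expectation of $p\cM p$ onto $W^*(x^t)$. Polynomials in $x^t$ are evaluated with unit $p$. Let $b$ be the column of off-diagonal blocks $b_j=px_j(1-p)$.

\begin{Prop}\label{prop:column}
Let $0<t<1$. Then
\begin{equation}\label{eq:column}
\Sigma_t=\frac t{1-t}\bigl[E_t(b_ib_j^*)\bigr]_{i,j=1}^d ,
\end{equation}
and $\cE_t(q)=\varphi_t(q(x^t)\Sigma_tq(x^t)^*)$ for $q\in\cP^d$. Moreover,
\begin{equation}\label{eq:monotone}
\varphi_t(q\Sigma_tq^*)\ge\varphi(q\Sigma q^*),\qquad q\in W^*(x^t)^d.
\end{equation}
\end{Prop}

\begin{proof}
Apply \eqref{eq:kreweras} to $\varphi(x_{i_1}px_{i_2}\cdots px_{i_n}(1-p))$. A term vanishes unless $1-p$ stands alone in its block of $\Kr(\pi)$, that is, unless $\pi$ is irreducible. In that case the remaining $n-|\pi|$ blocks each contribute $t$. By \eqref{eq:boolean} for $\mu_t$,
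\[
\varphi(x_{i_1}p\cdots px_{i_n}(1-p))=(1-t)\sum_{\pi\text{ irreducible}}t^{n-|\pi|}\kappa_\pi=(1-t)\beta_t(X_{i_1}\cdots X_{i_n}).
\]
Substituting in \eqref{eq:form}, we find
\begin{equation}\label{eq:Et}
\cE_t(q)=\frac1{1-t}\|q(x^t)b\|_2^2,
\end{equation}
where the norm is taken with respect to $\varphi$. This is the quadratic form of the bounded matrix on the right of \eqref{eq:column}. Lemma \ref{lem:density}(b) identifies that matrix with $\Sigma_t$.

To prove \eqref{eq:monotone}, adjoin a formal projection $p$ to $\cP$, and extend $B_j=(\id\otimes\varphi)\partial_j$ by setting $\partial_jp=0$. Traces and norms refer to evaluation at $(x,p)$. Every element of the enlarged algebra is a finite sum $F=\sum_lu_lP_l$, with $P_l\in\cP$ and with $u_l$ in the span of $1$ and the reduced words ending with $p-t$. We may take the $u_l$ mutually orthogonal.

When $\partial_j$ falls on a letter of $u_l$, the second tensor factor has the form $P'wP_l$, where $P'\in\cP$ and $w$ is a reduced word beginning and ending with $p-t$. Its trace is zero. Hence $BF=\sum_lu_lBP_l$. By \eqref{eq:mirror} and Lemmas \ref{lem:density} and \ref{lem:variance},
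\begin{equation}\label{eq:extended}
\varphi\bigl((BF)\Sigma(BF)^*\bigr)\le\sum_l\|u_l\|_2^2\Var(P_l)=\|F^\circ\|_2^2,\qquad F^\circ=\sum_lu_l(P_l-\mu(P_l)).
\end{equation}

Now let $q\in\cP^d$ and take $F=\sum_jq_j(pXp)X_j(1-p)$. When a derivative falls on any letter other than the last $X_j$, the second tensor factor begins with $p$ and ends with $1-p$, so its trace is zero. Thus $BF=(1-t)q(pXp)$. Also $F=F(1-p)$, and $F-F^\circ$ is orthogonal to $F^\circ$. By \eqref{eq:mirror},
\[
\|F^\circ\|_2^2=\langle F^\circ(1-p),F\rangle\le\sqrt{1-t}\,\|F^\circ\|_2\|F\|_2 .
\]
Together with \eqref{eq:Et}, this gives $\|F^\circ\|_2^2\le(1-t)^2\cE_t(q)$. So \eqref{eq:extended} proves \eqref{eq:monotone} for polynomial rows. The general case follows because the left side of \eqref{eq:monotone} is $L^2$-continuous in $q$ and the right side is $L^2$-lower semicontinuous.
\end{proof}

\begin{Prop}\label{prop:entropy}
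If $\Sigma_t$ is not injective for some $t\in(0,1)$, then $\chi(\mu)=-\infty$.
\end{Prop}

\begin{proof}
Let $K\in M_d(W^*(x^t))$ be the kernel projection of $\Sigma_t$, and put $\gamma=\frac12\varphi(\Tr K)>0$. By \eqref{eq:column}, $\varphi(b^*Kb)=0$. Let $g(s)=\min(1,\max(s,0))$ and fix $\epsilon>0$. Since $g$ is $1$-Lipschitz for the $L^2$ norm on self-adjoint elements and $g(K)=K$, we can choose a self-adjoint $Q\in M_d(\cP)$ such that
\[
\varphi\bigl(\Tr g(Q(x^t))\bigr)>\gamma,\qquad\varphi\bigl(b^*g(Q(x^t))b\bigr)<\epsilon .
\]

Suppose that $\chi_R(\mu)>-\infty$. Choose $N\to\infty$ and $m\to\infty$ along a sequence for which $\Gamma=\Gamma_R(N,m)$ satisfies
\[
N^{-2}\log\vol\Gamma+\tfrac d2\log N\ge\chi_R(\mu)-1 .
\]
Put $r=\lfloor tN\rfloor$ and write the matrices of a tuple in $\Gamma$ as $\left(\begin{smallmatrix}A_j&C_j\\C_j^*&D_j\end{smallmatrix}\right)$, with $A_j$ of size $r$. Stack the $C_j$ into a $dr\times(N-r)$ matrix $C$, and put $K_A=g(Q(A))$. The uniform distribution on $\Gamma$ is unitarily invariant. By asymptotic freeness and polynomial approximation of $g$, the subset $\Gamma'$ on which
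\[
\Tr K_A\ge\gamma N,\qquad\Tr(C^*K_AC)\le\epsilon N
\]
eventually has at least half the volume of $\Gamma$.

The injective map $(A,C,D)\mapsto(A,(1+K_A/\epsilon)^{1/2}C,D)$ sends $\Gamma'$ into the Hilbert--Schmidt ball of radius $\sqrt{(dR^2+2)N}$. By Fubini's theorem, its volume factor on $\Gamma'$ is
\[
\det(1+K_A/\epsilon)^{N-r}\ge(1+1/\epsilon)^{\gamma N(N-r)},
\]
where we used $0\le K_A\le1$ and the concavity of the logarithm. A ball of radius $\rho$ in $\R^n$ has volume at most $(18\rho^2/n)^{n/2}$. Taking $n=dN^2$, we conclude that
\[
\chi_R(\mu)-1\le\frac d2\log\bigl(18(R^2+2/d)\bigr)-\gamma(1-t)\log(1+1/\epsilon).
\]
This fails for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (i) and (ii)]
Define
\[
t_c=\sup\{s\in(0,1]:\Sigma_s\text{ is injective}\},\qquad\sup\emptyset=0.
\]
Let $0<t<t_c$, and choose $s>t$ with $\Sigma_s$ injective. By \eqref{eq:semigroup}, we can apply \eqref{eq:monotone} to the law $\mu_s$ and the parameter $t/s$. Lemma \ref{lem:gap}, with $r=1$ and $S=\Sigma_s$, then shows that $\Sigma_t\ge c>0$. Theorem \ref{main2} gives (i).

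Let $t>t_c$. Then $\Sigma_t$ has a kernel, so $\Phi^*(\mu_t)=\infty$ by Theorem \ref{main2}. For $s\in(t_c,t)$ the density of $\mu_s=(\mu_t)_{s/t}$ also has a kernel. Proposition \ref{prop:entropy}, applied to $\mu_t$, gives $\chi(\mu_t)=-\infty$.
\end{proof}

\begin{Cor}\label{cor:equality}
If $t\Phi^*(\mu_t)=\Phi^*(\mu)<\infty$ for some $t\in(0,1)$, then all free cumulants of $\mu$ of order at least three vanish.
\end{Cor}

\begin{proof}
The density $\Sigma$ is injective, so $Q=\Sigma_t^{-1}$ is bounded by the preceding proof. Applying \eqref{eq:monotone} to the rows of $Q$ gives
\[
\Phi^*(\mu_t)\le\frac2t\varphi(\Tr Q)-\varphi(\Tr Q\Sigma Q)=\frac1t\Phi^*(\mu)-\bigl\|Q\Sigma^{1/2}-t^{-1}p\Sigma^{-1/2}\bigr\|_{L^2(\varphi\circ\Tr)}^2 .
\]
Equality forces $tQ=p\Sigma^{-1}$. Hence $p$ commutes with the entries of $(1+\Sigma)^{-1}$, which are therefore scalars by freeness. So $\Sigma_t=t\Sigma p$ is a scalar matrix. By Proposition \ref{prop:column}, $\beta_t(X_iPX_j)=\beta_t(X_iX_j)\mu_t(P)$ for all $P$. In \eqref{eq:boolean}, the right side of this identity is the contribution of the partitions having $\{1,n\}$ as a block. Induction on $n$ shows that the cumulants of order $n\ge3$ vanish for $\mu_t$, and hence for $\mu$.
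\end{proof}

\subsection{Proof of Theorem \ref{main} (iii)}\label{sec:threshold}

Put $k=\lfloor d/2\rfloor+1$, so that $2k\ge d+1$. We work in $\cM\bt\cM^\op$, where $(y_1\otimes y_2)(y_1'\otimes y_2')=y_1y_1'\otimes y_2'y_2$, and write $\hat p=p\otimes p$. With $x_0=1$, define two rows and a positive matrix by
\[
v=(x_j\otimes1)_{j=0}^d,\qquad w=(1\otimes x_j)_{j=0}^d,\qquad S=v^*v+w^*w .
\]
Let $S_t$ be the entrywise compression of $S$ by $\hat p$, regarded as a matrix over the corner with unit $\hat p$.

\begin{Prop}\label{prop:twosided}
If $\alpha(\mu)=0$ and $0<t<1/k$, then $S_t$ has a bounded inverse.
\end{Prop}

\begin{proof}
We first show that $S_t$ is injective. Let $K\in M_{d+1}(\cA)$ and $K'\in M_{d+1}(\cA^\op)$ be the kernel projections of $v$ and $w$. The kernel projection of $S_t$ is
\[
K\wedge K'\wedge(1\otimes p)\wedge(p\otimes1).
\]
Suppose that it is nonzero. Apply Lemma \ref{lem:copies} to the first tensor factor, with $\cB=M_{d+1}(\cM^\op)$ and the projection $K\wedge K'\wedge(1\otimes p)$. We obtain
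\[
K^{(1)}\wedge\dots\wedge K^{(k)}\wedge K'\wedge(1\otimes p)\ne0\quad\text{in }M_{d+1}(\cA^{\bt k}\bt\cM^\op).
\]
Apply the lemma again, now to the factor $\cM^\op$, with $\cB=M_{d+1}(\cA^{\bt k})$. This gives
\[
K^{(1)}\wedge\dots\wedge K^{(k)}\wedge K'^{(1)}\wedge\dots\wedge K'^{(k)}\ne0 .
\]
So $2k\ge d+1$ copies of the row $(x_0,\dots,x_d)$, placed in distinct tensor factors $\cA$ or $\cA^\op$, have a common kernel. But $x(\lambda)$ is injective in both algebras for every $\lambda\ne0$. This contradicts Proposition \ref{prop:det}.

Now choose $s\in(t,1/k)$. The entries of $S_t$ are $px_ix_jp\otimes p+p\otimes px_jx_ip$, so its spectral distribution depends only on the law of the compressed family $(x_ix_j)_{i,j=0}^d$. By the semigroup property for that family, $S_t$ has the same spectral distribution as the compression of $S_s$ by $p'\otimes p'$, where $p'$ is a further free projection of relative trace $t/s$. We have just shown that $S_s$ is injective. Lemma \ref{lem:gap} with $r=2$ finishes the proof.
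\end{proof}

\begin{Prop}\label{prop:malliavin}
If $0<t<1$ and $S_t$ has a bounded inverse, then $\Phi^*(\mu_t)<\infty$.
\end{Prop}

\begin{proof}
Let $J$ be the column with entries $J_j=\hat p(x_j\otimes1-1\otimes x_j)$, $1\le j\le d$. We claim that $JJ^*$ is invertible over the corner with unit $\hat p$. Let $T_1,\dots,T_d$ be vectors in the range of $\hat p$, and put
\[
h=\sum_{j=1}^dJ_j^*T_j,\qquad T_0=-\hat p\sum_{j=1}^d(x_j\otimes1)T_j,\qquad T=(T_0,\dots,T_d).
\]
Then $vT=((1-p)\otimes1)h$ and $wT=vT-h=-(p\otimes1)h$. Hence $\|h\|^2=\langle T,S_tT\rangle\ge c\sum_{j\ge1}\|T_j\|^2$, which proves the claim.

The algebra generated by $\cA$ and $p$ is their algebraic free product. It therefore carries a derivation $\delta$ with $\delta(y)=y\otimes1-1\otimes y$ for $y\in\cA$ and $\delta(p)=0$. On a reduced word,
\[
\delta(y_1\cdots y_l)=\sum_{i=0}^l\epsilon_i\,y_1\cdots y_i\otimes y_{i+1}\cdots y_l ,
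\]
where $\epsilon_i=1$ if $y_i\in\cA$, $\epsilon_i=-1$ if $y_{i+1}\in\cA$, and $\epsilon_i=0$ otherwise. On the words of a given length and type, cutting at position $i$ is an isometry. Different lengths, types and positions give orthogonal ranges. Consequently, if $Y$ is a sum of tensors of words of total length at most $L$, then
\begin{equation}\label{eq:divergence}
|\varphi(\delta(y)Y)|\le\sqrt{L+1}\,\|Y\|_2\|y\|_2
\end{equation}
for all $y$ in the algebraic free product. Indeed, only the components of $y$ of length at most $L$ contribute.

Since $\delta(px_jp)=J_j$, the chain rule gives $\delta(P(x^t))=\sum_j(\partial_jP)(x^t)J_j$. Let $Y_i$ be the $i$-th entry of the row $J^*(JJ^*)^{-1}$. Then $\delta(P(x^t))Y_i=(\partial_iP)(x^t)$, and so
\[
(\mu_t\otimes\mu_t)(\partial_iP)=t^{-2}\varphi\bigl(\delta(P(x^t))Y_i\bigr).
\]
For small $\gamma>0$ we have $J^*(JJ^*)^{-1}=\gamma\sum_{l\ge0}J^*(\hat p-\gamma JJ^*)^l$. The $l$-th term has norm $O(\rho^l)$ for some $\rho<1$, and its entries are sums of tensors of total length $O(l+1)$. Summing \eqref{eq:divergence} over $l$ gives $|(\mu_t\otimes\mu_t)(\partial_iP)|\le C\|P(x^t)\|_2$. Thus the conjugate variables of $\mu_t$ exist.
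\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (iii)]
Let $0<t<(1-\alpha(\mu))/k$, and choose $s$ with $kt<s<1-\alpha(\mu)$. Lemma \ref{lem:atoms}, applied to each $x(\lambda)$, shows that $\alpha(\mu_s)=0$. Since $t/s<1/k$, Propositions \ref{prop:twosided} and \ref{prop:malliavin}, applied to $\mu_s$, give $\Phi^*(\mu_t)<\infty$. By (ii), $t\le t_c$. This proves \eqref{eq:threshold}.

For the equality cases, let $x_j=a^j$ with $a$ as in the statement. A nonzero polynomial has finitely many roots, so $\alpha(\mu)=\varphi(\ker a)=:\alpha$. Write $d=2k-2+\epsilon$ with $\epsilon\in\{0,1\}$. In both cases the support of $a^\epsilon$ has trace $1-\alpha$. Let $(1-\alpha)/k<t<1$ and consider the Hankel matrix
\[
H=[pa^{\epsilon+i+j}p]_{i,j=0}^{k-1}\in M_k(W^*(x^t)).
\]
It equals $uu^*$ for the column $u=(pa^{i+\epsilon/2})_{i=0}^{k-1}$. With respect to $\varphi\circ\Tr$, its support therefore has trace at most $1-\alpha$, whereas the unit has trace $kt>1-\alpha$.

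Hence there is a nonzero row $q\in W^*(x^t)^k$ with $qu=0$. Multiplying on the right by $a^{1-\epsilon/2}(1-p)$ gives $\sum_{i=0}^{k-1}q_ib_{i+1}=0$; note that $k\le d$. By \eqref{eq:column}, $\Sigma_t$ is not injective. So $\Phi^*(\mu_t)=\infty$, and $t\ge t_c$ by (i). It follows that $t_c\le(1-\alpha)/k$.
\end{proof}

\appendix

\section{Appendix}\label{App}

We prove here the result on operator determinants used in Proposition \ref{prop:twosided}. Call a linear map $L\colon\C^n\to\cA$ into a finite von Neumann algebra \emph{nonsingular} if $L(\lambda)$ is injective for every $\lambda\ne0$. Write $L(\lambda)=\sum_j\lambda_jL_j$.

\begin{Lem}\label{lem:commuting}
Let $L\colon\C^n\to\cA$ be nonsingular, let $\cB$ be a finite von Neumann algebra, and let $g_1=1,g_2,\dots,g_n\in\cU(\cB)$ commute. Then $Y=\sum_jL_j\otimes g_j\in\cU(\cA\bt\cB)$ is injective.
\end{Lem}

\begin{proof}
Suppose that $\ker Y\ne0$. Let $p$ be a projection free from $\cA$ with $1-\varphi(\ker Y)<\varphi(p)<1$, and put $\cM=W^*(\cA,p)$. Then $Z=\ker Y\wedge(p\otimes1)\ne0$. By Lemma \ref{lem:gap} and compactness of the unit sphere, there is $c>0$ such that
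\begin{equation}\label{eq:uniform}
pL(\lambda)^*L(\lambda)p\ge c|\lambda|^2p,\qquad\lambda\in\C^n .
\end{equation}

Fix $m\ge1$. Choose a projection $f\in\cM\bt\cB$, with trace greater than $1-\varphi(Z)$, such that $\psi_\nu=(1\otimes g^\nu)Zf$ is bounded for all multi-indices $\nu$ with $|\nu|=m$. Then
\[
u(z)=\sum_{|\nu|=m}\psi_\nu\frac{z^\nu}{\nu!}
\]
is a homogeneous polynomial with values in $(p\otimes1)L^2(\cM\bt\cB)$. It is nonzero because $\psi_{(m,0,\dots,0)}=Zf\ne0$. The coefficient of $z^\nu/\nu!$ in $\sum_jL_j\,\partial u/\partial z_j$ is $(1\otimes g^\nu)YZf=0$.

Take norms in $L^2$ of the standard complex Gaussian measure on $\C^n$. On holomorphic polynomials, $\partial/\partial z_j$ is the adjoint of multiplication by $z_j$. The commutation relations between these operators give
\[
\Bigl\|\sum_j\bar z_jL_ju\Bigr\|^2=\sum_{i,j}\langle z_jL_iu,z_iL_ju\rangle=\Bigl\|\sum_jL_j\frac{\partial u}{\partial z_j}\Bigr\|^2+\sum_j\|L_ju\|^2\le\sum_j\|L_j\|^2\|u\|^2 .
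\]
By \eqref{eq:uniform}, the left side is at least $c\sum_j\|z_ju\|^2=c(m+n)\|u\|^2$. This is impossible for large $m$.
\end{proof}

\begin{Prop}\label{prop:det}
Let $L^{(a)}\colon\C^n\to\cA_a$ be nonsingular for $a=1,\dots,n$, and regard all coefficients as elements of $\cA_1\bt\cdots\bt\cA_n$. Then the determinant
\[
\Delta=\sum_{\pi\in\mathfrak S_n}\sgn(\pi)\,L^{(1)}_{\pi(1)}\cdots L^{(n)}_{\pi(n)}
\]
and the matrix $[L^{(a)}_j]_{a,j=1}^n$ are injective.
\end{Prop}

\begin{proof}
Entries in different rows commute. Hence every identity between commutative minors which is linear in each row remains valid. In particular, multiplying the matrix on the left by its adjugate gives $\Delta1_n$. So it suffices to show that $\Delta$ is injective.

We use induction on $n$, the case $n=1$ being the hypothesis. Put $\cB=\cA_1\bt\cdots\bt\cA_{n-1}$, and let $C_j\in\cB$ be the cofactors of the last row, so that $\Delta=\sum_jC_jL_j^{(n)}$. By induction, $C_1$ and the matrix $[L_j^{(a)}]_{a<n,\,j\ge2}$ are injective, hence invertible over $\cU(\cB)$. There are thus $g_1=1,g_2,\dots,g_n\in\cU(\cB)$ with
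\[
\sum_jL_j^{(a)}g_j=0,\qquad a=1,\dots,n-1 .
\]
Fix $i\ne j$. Multiply the $a$-th equation on the left by the signed minor omitting the rows $a,n$ and the columns $i,j$, and sum over $a$. As in Cramer's rule, the result is
\[
C_ig_j=C_jg_i .
\]
Taking $i=1$ gives $C_j=C_1g_j$. Substituting this back gives $C_1g_ig_j=C_1g_jg_i$, so the $g_j$ commute. Finally, $\Delta=C_1\sum_jg_jL_j^{(n)}$, which is injective by Lemma \ref{lem:commuting}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACG} O.~Arizmendi, G.~C\'ebron and N.~Gilliers, Combinatorics of cyclic-conditional freeness, preprint (2023).

\bibitem{ACSY} O.~Arizmendi, G.~C\'ebron, R.~Speicher and S.~Yin, Universality of free random variables: atoms for non-commutative rational functions, Adv. Math. 443 (2024).

\bibitem{Atk} F.~V.~Atkinson, \emph{Multiparameter Eigenvalue Problems, Vol.~I}, Academic Press, 1972.

\bibitem{Avi} D.~Avitzour, Free products of $C^*$-algebras, Trans. Amer. Math. Soc. 271 (1982).

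\bibitem{BB} S.~T.~Belinschi and H.~Bercovici, Atoms and regularity for measures in a partially defined free convolution semigroup, Math. Z. 248 (2004).

\bibitem{BBL} S.~T.~Belinschi, H.~Bercovici and W.~Liu, The atoms of operator-valued free convolutions, J. Operator Theory 85 (2021).

\bibitem{BN} S.~T.~Belinschi and A.~Nica, $\eta$-series and a Boolean Bercovici--Pata bijection for bounded $k$-tuples, Adv. Math. 217 (2008).

\bibitem{BV} H.~Bercovici and D.~Voiculescu, Superconvergence to the central limit and failure of the Cram\'er theorem for free random variables, Probab. Theory Related Fields 103 (1995).

\bibitem{Dab} Y.~Dabrowski, A note about proving non-$\Gamma$ under a finite non-microstates free Fisher information assumption, J. Funct. Anal. 258 (2010).

\bibitem{FH} K.~Fujie and T.~Hasebe, The spectra of principal submatrices in rotationally invariant Hermitian random matrices and the Markov--Krein correspondence, arXiv:2103.09025.

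\bibitem{FH2} K.~Fujie and T.~Hasebe, Free probability of type B prime, arXiv:2310.14582.

\bibitem{GS} A.~Guionnet and D.~Shlyakhtenko, Free monotone transport, Invent. Math. 197 (2014).

\bibitem{HS} M.~B.~Halpern and C.~Schwartz, The algebras of large $N$ matrix mechanics, Internat. J. Modern Phys. A 14 (1999).

\bibitem{Ker} S.~Kerov, Interlacing measures, in \emph{Kirillov's Seminar on Representation Theory}, Amer. Math. Soc. Transl. Ser.~2, 181 (1998).

\bibitem{Lin} P.~A.~Linnell, Division rings and group von Neumann algebras, Forum Math. 5 (1993).

\bibitem{MSW} T.~Mai, R.~Speicher and M.~Weber, Absence of algebraic relations and of zero divisors under the assumption of finite non-microstates free Fisher information, arXiv:1407.5715.

\bibitem{NS} A.~Nica and R.~Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.

\bibitem{Qui} D.~G.~Quillen, On the representation of hermitian forms as sums of squares, Invent. Math. 5 (1968).

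\bibitem{ST} D.~Shlyakhtenko and T.~Tao, with an appendix by D.~Jekel, Fractional free convolution powers, arXiv:2009.01882.

\bibitem{V2} D.~Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory II, Invent. Math. 118 (1994).

\bibitem{V5} D.~Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory V, Invent. Math. 132 (1998).

\bibitem{V98} D.~Voiculescu, A strengthened asymptotic freeness result for random matrices with applications to free entropy, Internat. Math. Res. Notices (1998).

\bibitem{V6} D.~Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory VI, Adv. Math. 146 (1999).

\bibitem{Zaz} J.~Zazueta-Obeso, Combinatorial formulas for the multivariate Markov--Krein transform, arXiv:2610.30155.

\end{thebibliography}

\end{document}
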